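# Limits on the Ultimate Bound of Sampled-Data Switched Systems with Finite-Level Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small an ultimate bound can be achieved for a sampled-data switched linear system with $N$ quantization levels. The initial state lies in a ball of radius $R$, and the dwell time is $n$ sampling periods. If one mode is unstable and a generic observability condition holds, then no deterministic causal controller with $N$ input values per mode achieves an ultimate bound below $e^{-O(nN)}R$. For hyperbolic modes with stabilizable discretizations and for large $n$ and $N$, a static quantizer followed by a mode-dependent table attains $e^{-\Omega(nN)}R$. Its cells need not be convex. The factor $n$ is out of reach of the analysis of Wakaiki and Yamamoto. A continuous Lyapunov function that decreases between samples certifies at best $e^{-O(N)}R$. For a class of underactuated plants, the same limit holds for every such controller under any bound on the total mismatch time. All our hypotheses on the plant hold for their numerical example.

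## 1. Introduction

A controller connected to its plant through a digital channel works with finitely many symbols per sample. If the meaning of the symbols is fixed, an unstable plant can only be brought to a neighborhood of the origin. It is then natural to ask how the size of this neighborhood depends on the number of symbols.

For plants with a single mode, the question has a long history. Elia and Mitter [2] showed that the coarsest quantizer compatible with a quadratic Lyapunov function is logarithmic. Bullo and Liberzon [3] optimized quantizers for Lyapunov-based ultimate bounds. Without Lyapunov functions, Fagnani and Zampieri [4] obtained trade-offs among the number of levels, the contraction and the convergence time for scalar plants. Delvenne [5] improved on these trade-offs for integer eigenvalues by using cells that are not intervals.

For switched plants whose mode is known only at sampling times, *dynamic* quantizers achieve asymptotic stability under slow switching [6], [7]. *Static* quantizers were studied by Wakaiki and Yamamoto [1]. They derived an ultimate bound from a common Lyapunov function and a condition on the total time during which the plant and the controller use different modes. They then reduced that condition to a dwell time. The resulting bound does not improve as the dwell time grows. They observed that it is conservative and suggested polynomial or multiple Lyapunov functions as remedies. To our knowledge, no lower bound in terms of the number of levels and the dwell time has been given.

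Our purpose is to determine how far their ultimate bound can be improved. Fix the plant and the sampling period $T_s$, and suppose that some mode is unstable. Let $R$ be the initial radius, $r$ the ultimate bound and $N$ the number of levels. We prove the following.

1. With dwell time $nT_s$, every deterministic causal controller satisfies $\log(R/r)=O(nN)$, under a generic observability condition (Theorem 3.1).
2. If the modes are hyperbolic and their discretizations are stabilizable, a static quantizer with a mode-dependent table attains this order for large $n$ and $N$ (Theorem 4.1).
3. If only the total mismatch time is restricted, then $\log(R/r)=O(N)$. This needs two conditions, which are generic when there are at least twice as many states as inputs (Theorem 5.1).
4. Every bound certified by a continuous Lyapunov function that decreases between samples has $\log(R/r)=O(N)$ (Proposition 5.2).

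The main result is the first. A switch inside a sampling interval can place the state anywhere on a curve, and the controller then has $n$ undisturbed steps to bring it close to the origin. Counting the $N^n$ possible responses separately at each scale gives only $O(nN\log N)$. We remove the logarithm with a sumset inequality, which shows that one set of $N$ input values cannot respond that richly at all scales at once.

Section 2 describes the closed-loop system. Section 3 proves the lower bound, and Section 4 constructs a matching quantizer. Section 5 treats the total mismatch time and Lyapunov functions. Section 6 applies the results to the example of [1], and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathcal B(s)$ for the closed ball of radius $s$ about the origin. We identify $\mathbb C$ with the Euclidean plane. For sets $E$ and $E'$, we write $E+E':=\{e+e':e\in E,\ e'\in E'\}$, and $|E|$ is the cardinality of $E$. Constants, including those hidden in $O$, $\Omega$ and $\Theta$, may depend on the plant and on $T_s$, but not on $n$, $N$ or $R$.

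## 2. Sampled-Data Switched Systems with Finitely Many Levels

### A. Switched systems

Let $\mathcal P$ be a finite set of modes containing $1$ and $2$. The plant is

$$
\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb R^d,\quad u(t)\in\mathbb R^m,
$$

where $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant and right-continuous. The input is held at a value $u_k$ on $[kT_s,(k+1)T_s)$. Put $x_k:=x(kT_s)$ and $\sigma_k:=\sigma(kT_s)$. If mode $p$ is active throughout this interval, then

$$
x_{k+1}=F_px_k+G_pu_k,\qquad F_p:=e^{A_pT_s},\quad G_p:=\int_0^{T_s}e^{A_pt}B_p\,dt .
$$

For an integer $n\ge1$, let $\Sigma_n$ be the set of signals with dwell time $nT_s$. As in [1], this means that switches are at least $nT_s$ apart and that none occurs before time $nT_s$.

All our lower bounds use an unstable mode.

**Assumption 2.1.** The matrix $A_1$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$.

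Fix a complex row vector $w$ with $wA_1=\lambda w$, scaled so that $\max_{x\in\mathcal B(1)}|wx|=1$. Put $z_k:=wx_k$ and $a:=e^{\lambda T_s}$. Then $|z_k|\le\|x_k\|$ and $|a|>1$.

### B. Quantized controllers

**Definition 2.2.** An *$N$-level controller* consists of sets $U_p\subset\mathbb R^m$ with $|U_p|\le N$ and a deterministic rule that selects $u_k\in U_{\sigma_k}$ from the history of $(x,\sigma)$ on $[0,kT_s]$. It is *static* if there are a partition of $\mathbb R^d$ into at most $N$ cells $\mathcal Q_j$ and a table $(u_{p,j})$ such that $u_k=u_{\sigma_k,j}$ whenever $x_k\in\mathcal Q_j$.

**Definition 2.3.** A controller *achieves $(R,r)$* over a class $\Sigma$ of signals if $\limsup_{t\to\infty}\|x(t)\|\le r$ for all $x(0)\in\mathcal B(R)$ and all $\sigma\in\Sigma$.

**Remark 2.4.** **(1)** The law $u_k=K_{\sigma_k}Q(x_k)$ of [1], with $N$ quantization values $q_j$, is the static controller with $u_{p,j}=K_pq_j$. A general table needs the same data rate. If the matrix obtained by stacking the gains $K_p$ has full row rank, then every table is of this form.

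**(2)** A general $N$-level controller may use the exact state, the exact past switching times and unlimited memory. Only its set of input values is restricted. Zooming quantizers are excluded because they generate infinitely many input values.

## 3. Lower Bound under a Dwell-Time Condition

This section is devoted to the following theorem.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that $(w(A_2-A_1),A_2)$ is observable. There is $c>0$ such that, for all $n,N\ge1$, every $N$-level controller that achieves $(R,r)$ over $\Sigma_n$ satisfies*

$$
r\ \ge\ 16^{-nN}\Big(\frac{c}{\Lambda_n}\Big)^{N+1}R,\qquad \Lambda_n:=\max\{1,\|F_2^{-n}\|\}.
$$

*In particular, $\log(R/r)=O(nN)$.*

**Remark 3.2.** **(1)** We have $w(A_2-A_1)=w(A_2-\lambda I)$. The hypothesis therefore says that $(w,A_2)$ is observable and that $\lambda$ is not an eigenvalue of $A_2$. It holds for almost every $A_2$ and does not involve the input matrices.

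**(2)** If all eigenvalues of $A_2$ have positive real parts, then $\Lambda_n$ is bounded. The coefficient of $nN$ in the exponent is then $\log16$, whatever the dimensions.

### A. States produced by one switch

We first measure how much the timing of a switch can move the state. For $\theta\in(0,T_s)$, let $\chi_{p,q}(\theta;x,u)$ be the state at time $T_s$ when the initial state is $x$, the input is the constant $u$, and the mode changes from $p$ to $q$ at time $\theta$.

**Lemma 3.3.** *Under the hypotheses of Theorem 3.1, there are $c_0>0$ and $H\in\mathbb R^{d\times m}$ such that, for all $x$ and $u$,*

$$
\operatorname{diam}\{\chi_{1,2}(\theta;x,u):0<\theta<T_s\}\ge c_0\|A_1x+B_1u\|, \tag{1}
$$

$$
\operatorname{diam}\{w\chi_{2,1}(\theta;x,u):0<\theta<T_s\}\ge c_0\|x+Hu\|. \tag{2}
$$

*Proof.* Both diameters are seminorms in $(x,u)$. In finite dimensions, a seminorm dominates a positive multiple of any seminorm that vanishes on its kernel. It is thus enough to examine the two kernels.

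Let $\xi_p$ be the trajectory of mode $p$ from $x$ under $u$. Differentiation gives

$$
\partial_\theta\chi_{p,q}=e^{A_q(T_s-\theta)}\big[(A_p-A_q)\xi_p(\theta)+(B_p-B_q)u\big]. \tag{3}
$$

Suppose that the diameter in (1) is zero. Then the bracket in (3) vanishes for $(p,q)=(1,2)$, so $\xi_1$ is also a trajectory of mode 2. Hence $\dot\xi_1(\theta)=e^{A_2\theta}\dot\xi_1(0)$. Differentiating the bracket yields

$$
w(A_2-A_1)e^{A_2\theta}\dot\xi_1(0)=0\qquad(0<\theta<T_s).
$$

By observability, $A_1x+B_1u=\dot\xi_1(0)=0$. This proves (1).

Suppose next that the diameter in (2) is zero and that $u=0$. Since $w$ is a left eigenvector of $A_1$, (3) gives $w(A_2-A_1)e^{A_2\theta}x=0$ for all $\theta$, and so $x=0$. The kernel of the second seminorm is therefore the graph of a linear map $u\mapsto x$ on a subspace of $\mathbb R^m$. Extend this map linearly to $\mathbb R^m$ and call it $-H$. Then $x+Hu$ vanishes on the kernel, which proves (2). ∎

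### B. Sumsets at several scales

Let $S$ be a nonempty finite subset of a Euclidean space, and let $D>0$. Define $\nu_S(D)\ge1$ as the largest integer $\nu$ such that $S$ has $\nu$ points whose pairwise distances all lie in $[D/(8\nu),D]$. Put

$$
\phi_S(D):=\frac{D}{16\,\nu_S(D)} .
$$

**Lemma 3.4.** *Every connected set $\Gamma$ of diameter at least $D$ contains a point $g$ with $\operatorname{dist}(g,S)\ge\phi_S(D)$.*

*Proof.* Let $\nu=\nu_S(D)$ and fix $g_0\in\Gamma$. We have $\sup_{g\in\Gamma}\|g-g_0\|\ge D/2$. By connectedness, there are $g_1,\dots,g_\nu\in\Gamma$ with $\|g_i-g_0\|=iD/(4\nu)$. The pairwise distances of $g_0,\dots,g_\nu$ lie in $[D/(4\nu),D/2]$.

If each $g_i$ were at distance less than $D/(16\nu)$ from $S$, then $S$ would have $\nu+1$ points with pairwise distances in $[D/(8\nu),D]$. This contradicts the maximality of $\nu$. ∎

The next lemma is the key step. For a sum of $\ell$ sets of size $N$, the trivial bound at one scale is $\nu_S(D)\le N^\ell$. Over $N+1$ separated scales, the geometric mean is at most $4^\ell$. The statement is in the spirit of Goemans's bound on geometrically decreasing sequences of subset sums; see [8].

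**Lemma 3.5.** *Let $S=E_1+\dots+E_\ell$ with $1\le|E_t|\le N$. Let $D_0,\dots,D_N>0$ satisfy $D_{i+1}\le\phi_S(D_i)$ for $i<N$. Then*

$$
\prod_{i=0}^N\nu_S(D_i)\le4^{\ell N}.
$$

*Proof.* Let $T_i\subset S$ be a set of $\nu_S(D_i)$ points as in the definition of $\nu_S(D_i)$. We claim that the sums $t_0+\dots+t_N$ with $t_i\in T_i$ are all distinct.

Take two different tuples, and let $i$ be the first index at which they differ. Their $i$th entries are at least $2\phi_S(D_i)$ apart. Since $D_{j+1}\le D_j/16$, the later entries change the difference of the two sums by at most

$$
\sum_{j>i}D_j\le\tfrac{16}{15}\,\phi_S(D_i).
$$

This proves the claim.

On the other hand, each such sum equals $e_1+\dots+e_\ell$, where $e_t$ is a sum of $N+1$ elements of $E_t$. The value of $e_t$ depends only on how often each element is used. It therefore has at most $\binom{2N}{N+1}\le4^N$ possible values, and there are at most $4^{\ell N}$ sums. ∎

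### C. Construction of the switching signal

*Proof of Theorem 3.1.* Put $v(u):=-wB_1u/\lambda$. Over a sampling interval spent in mode 1,

$$
z_{k+1}-v(u_k)=a\big(z_k-v(u_k)\big). \tag{4}
$$

*Step 1: the responses of the controller.* Define

$$
\begin{aligned}
S_1&:=\Big\{\sum_{i=1}^na^{-i}(a-1)v(\omega_i):\ \omega_i\in U_1\Big\}\subset\mathbb C,\\
S_2&:=\Big\{-\sum_{i=1}^nF_2^{-i}G_2\omega_i-F_2^{-n}H\omega_{n+1}:\ \omega_i\in U_2\Big\}\subset\mathbb R^d .
\end{aligned}
$$

These are sums of $n$ and $n+1$ sets of size at most $N$, respectively.

If mode 1 is active on $[kT_s,(k+n)T_s]$, then $z_{k+n}=a^n(z_k-y)$ for some $y\in S_1$. Hence

$$
|z_{k+n}|\ge\operatorname{dist}(z_k,S_1). \tag{5}
$$

If mode 2 is active on that interval, then $x_{k+n}+Hu_{k+n}=F_2^n(x_k-y)$ for some $y\in S_2$. Hence

$$
\|x_{k+n}+Hu_{k+n}\|\ge\operatorname{dist}(x_k,S_2)/\Lambda_n. \tag{6}
$$

*Step 2: a range of scales with no input value.* Set

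$$
\alpha:=\min\Big\{\frac{|a|-1}{|a-1|},\ c_0,\ \frac{c_0|\lambda|}{2|a|}\Big\}\in(0,1].
$$

Starting from $s_0:=R$, define for $i=0,\dots,N$

$$
D_i:=\alpha s_i,\qquad D_i':=\frac{\alpha\,\phi_{S_2}(D_i)}{\Lambda_n},\qquad \rho_i:=\phi_{S_1}(D_i'),\qquad s_{i+1}:=\alpha\rho_i .
$$

We have $\rho_i\le s_i/256$. For $i<N$, we also have $D_{i+1}\le\phi_{S_2}(D_i)$ and $D'_{i+1}\le\phi_{S_1}(D_i')$. Lemma 3.5, applied to both sets, gives

$$
\frac{R}{s_{N+1}}=\Big(\frac{256\Lambda_n}{\alpha^3}\Big)^{N+1}\prod_{i=0}^N\nu_{S_2}(D_i)\,\nu_{S_1}(D'_i)\le\Big(\frac{256\Lambda_n}{\alpha^3}\Big)^{N+1}4^{(2n+1)N}. \tag{7}
$$

The $N+1$ intervals $(s_{i+1},s_i)$ are disjoint. One of them therefore contains none of the numbers $|v(u)|$, $u\in U_1$. Fix its index $i$.

We will show that $r\ge\rho_i$. Since $\rho_i\ge s_{N+1}$, the theorem then follows from (7) with $c=\alpha^3/1024$.

*Step 3: the signal.* Call $k\ge n$ *good* if mode 1 is active on $[(k-n)T_s,kT_s]$ and $|z_k|\ge\rho_i$. We construct $x(0)$ and $\sigma$ with infinitely many good indices. The controller is causal and deterministic, so we may choose $\sigma$ after time $kT_s$ with knowledge of $u_k$.

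The set $w\mathcal B(R)$ is connected and has diameter $2R\ge D'_i$. By Lemma 3.4, some $x(0)\in\mathcal B(R)$ satisfies $\operatorname{dist}(z_0,S_1)\ge\rho_i$. Start there in mode 1. Then $n$ is good by (5).

Let $k$ be good. Put $v:=v(u_k)$ and $z':=az_k-(a-1)v$. By (4), $z'$ is the value of $z_{k+1}$ if no switch occurs. If $|z'|\ge\rho_i$, we stay in mode 1, and $k+1$ is good.

Suppose that $|z'|<\rho_i$. Then $|a-1||v|>(|a|-1)\rho_i$, so $|v|>s_{i+1}$. The choice of $i$ forces $|v|\ge s_i$. Consequently,

$$
\|A_1x_k+B_1u_k\|\ge|\lambda|\,|z_k-v|=\frac{|\lambda|}{|a|}\,|z'-v|\ge\frac{|\lambda|s_i}{2|a|}.
$$

By (1), the states $x_{k+1}$ obtained by switching to mode 2 in $(kT_s,(k+1)T_s)$ form a connected set of diameter at least $D_i$. Using Lemma 3.4, choose the switching time so that

$$
\operatorname{dist}(x_{k+1},S_2)\ge\phi_{S_2}(D_i).
$$

Keep mode 2 through the sampling time with index $k':=k+n+1$. By (6) and (2), the values $z_{k'+1}$ obtained by switching back in $(k'T_s,(k'+1)T_s)$ form a connected set of diameter at least $c_0\phi_{S_2}(D_i)/\Lambda_n\ge D_i'$. Choose this second switching time so that

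$$
\operatorname{dist}(z_{k'+1},S_1)\ge\rho_i,
$$

and then keep mode 1. By (5), the index $k'+n+1$ is good.

Each stay in a mode contains $n$ full sampling intervals, so $\sigma\in\Sigma_n$. Since $\|x_k\|\ge\rho_i$ at every good index, we conclude that $r\ge\rho_i$. ∎

## 4. A Static Quantizer of the Optimal Order

We now show that the order $nN$ is attained without memory. In particular, the controller need not know when the last switch occurred.

**Theorem 4.1.** *Suppose that, for every $p\in\mathcal P$, the pair $(F_p,G_p)$ is stabilizable and $A_p$ has no eigenvalue on the imaginary axis. There are positive constants $n_0,N_0,c',C'$ with the following property. For all $n\ge n_0$, $N\ge N_0$ and $R>0$, some static $N$-level controller guarantees*

$$
\|x(t)\|\le C'R\quad(t\ge0),\qquad \|x(t)\|\le e^{-c'nN}R\quad(t\ge nNT_s)
$$

*for every $x(0)\in\mathcal B(R)$ and $\sigma\in\Sigma_n$. Its input is zero in a neighborhood of the origin.*

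We start from a fact about a single mode. It uses the instability to amplify small inputs, as in the targeting of chaotic systems [9]; compare also [5].

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, there are $M\in\mathbb N$, $C\ge1$ and $\gamma>0$ with the following property. For each mode $p$ and integer $\ell\ge1$, there is a set $Y_p\ni0$ of at most $M$ inputs, each of norm at most $C$, such that every $x\in\mathcal B(1)$ can be steered in mode $p$ into $\mathcal B(Ce^{-\gamma\ell})$ by $2\ell$ inputs from $Y_p$. All sampled states on the way lie in $\mathcal B(C)$.*

*Proof.* See the Appendix. ∎

We place scaled copies of $Y_p$ at widely separated scales. A switch will cost at most one scale, while a dwell period will gain at least two.

*Proof of Theorem 4.1.* Choose $C'\ge\max\{C,\max_p\|F_p\|\}$ such that $\|x_k\|,\|u_k\|\le C$ implies $\|x(t)\|\le C'$ on $[kT_s,(k+1)T_s]$ under any switching. Put

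$$
\ell:=\Big\lfloor\frac{n-1}6\Big\rfloor,\qquad \varepsilon:=Ce^{-\gamma\ell},\qquad J:=\Big\lfloor\frac{N}{(2M)^{|\mathcal P|}}\Big\rfloor-2,\qquad R_j:=\varepsilon^jR .
$$

Take $n_0$ and $N_0$ so large that $\ell\ge1$, $C'\varepsilon\le1/2$ and $J\ge3$.

*Step 1: the controller.* A *$(p,j)$-plan* for $x$ is a sequence of between $1$ and $2\ell$ inputs from $R_jY_p$ that steers $x$ in mode $p$ into $\mathcal B(R_{j+1})$, with all sampled states, including $x$, in $\mathcal B(CR_j)$.

Let the *depth* $j_p(x)$ be the largest $j\in\{0,\dots,J\}$ for which $x$ has a $(p,j)$-plan. Put $j_p(x)=-1$ if there is none. By Lemma 4.2 and scaling, for $0\le j\le J$,

$$
\|x\|\le R_j\ \Longrightarrow\ j_p(x)\ge j\ \Longrightarrow\ \|x\|\le CR_j\le R_{j-1}. \tag{8}
$$

Set $\pi_p(x):=0$ if $j_p(x)=-1$ or $\|x\|\le R_{J+1}$. Otherwise, let $\pi_p(x)$ be the first input of a shortest $(p,j_p(x))$-plan, with ties broken in a fixed order. The controller is $u_k=\pi_{\sigma_k}(x_k)$.

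*Step 2: the number of cells.* The spheres of radii $R_0,\dots,R_J$ divide $\mathbb R^d$ into $J+2$ regions, where each sphere belongs to the region just inside it. By (8), $j_p$ takes at most two values on each region. Hence $\pi_p$ takes at most $2M$ values there.

The tuple $(\pi_p(x))_{p\in\mathcal P}$ thus takes at most $(J+2)(2M)^{|\mathcal P|}\le N$ values. Its level sets are the required cells.

*Step 3: convergence.* Put $j_k:=j_{\sigma_k}(x_k)$. If $j_k\ge0$, the choice of $C'$ gives

$$
\|x(t)\|\le C'R_{j_k}\le R_{j_k-1}\qquad(kT_s\le t\le(k+1)T_s). \tag{9}
$$

By (8) and (9), any step from a positive depth lowers the depth by at most one.

Call step $k$ *quiet* if $(kT_s,(k+1)T_s]$ contains no switch. Consider a quiet step from depth $j\ge0$. There are three cases.

- If $\|x_k\|\le R_{J+1}$, then $\|x_{k+1}\|\le R_J$, and the depth stays equal to $J$.
- If the selected plan has length one, then $x_{k+1}\in\mathcal B(R_{j+1})$, and the new depth is at least $\min\{j+1,J\}$.
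- If the selected plan is longer, its tail is a shorter $(\sigma_k,j)$-plan for $x_{k+1}$.

Quiet steps therefore never lower a nonnegative depth, and $2\ell$ consecutive quiet steps raise it unless it equals $J$.

For $\sigma\in\Sigma_n$, each step that is not quiet is immediately preceded by at least $n-1\ge6\ell$ quiet steps. Since $j_0\ge0$, the depth is positive before every such step and remains nonnegative for all time. The first bound of the theorem follows from (9).

Any $n$ consecutive steps include at most one that is not quiet, and so include two disjoint runs of $2\ell$ quiet steps. Over these steps the depth gains at least one, unless it reaches $J$. Hence $j_k=J$ for some $k\le nJ$. From then on the depth is at least $J-1$, because it returns to $J$ before each further step that is not quiet. By (9),

$$
\|x(t)\|\le\varepsilon^{J-2}R\qquad(t\ge nJT_s).
$$

After enlarging $n_0$ and $N_0$, we have $\log(1/\varepsilon)\ge\gamma n/12$ and $J-2\ge N/(2(2M)^{|\mathcal P|})$. Since $J\le N$, the second bound follows. ∎

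The two theorems combine as follows.

**Corollary 4.3.** *Let the hypotheses of Theorems 3.1 and 4.1 hold, and let $n\ge n_0$ and $N\ge N_0$. The infimum of the ultimate bounds achievable from $\mathcal B(R)$ over $\Sigma_n$ is $e^{-\Theta(nN)}R$, both for static and for general $N$-level controllers.*

Some hypothesis beyond instability is needed in Theorem 3.1. If all modes coincide and satisfy the hypotheses of Theorem 4.1, we may apply that theorem with $n$ arbitrarily large. Then $N_0$ levels achieve every positive ultimate bound. The lower bound is thus caused by switching.

## 5. Limits of Total Mismatch Time and Lyapunov Functions

### A. Total mismatch time

The total mismatch time $\mu(t,\tau)$ of [1] is the amount of time in $[\tau,t)$ during which the plant mode differs from its latest sample. Theorem 3.8 of [1] covers all signals with at most one switch inside each sampling interval that satisfy

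$$
\mu(t,0)\le Lt,\qquad \mu(t,\tau)\le f+L(t-\tau), \tag{10}
$$

where $\tau$ ranges over the times of mismatch.

Let $\Sigma_{\rm syn}$ be the set of signals that switch only at sampling times. They have $\mu\equiv0$ and satisfy (10) for all $L,f\ge0$. These signals alone rule out any gain from a small $L$.

**Theorem 5.1.** *Let Assumption 2.1 hold. Suppose that $(w,F_2)$ is observable and that*

$$
\bigcap_{p\in\mathcal P}F_p^{-1}(\operatorname{Im}G_p)=\{0\}. \tag{11}
$$

*There is $c_1>0$ such that every $N$-level controller that achieves $(R,r)$ over $\Sigma_{\rm syn}$ satisfies $r\ge c_1^NR$. The same bound therefore holds over the class defined by (10), for all $L,f\ge0$.*

Condition (11) is generic when $2m\le d$. The subspace in (11) and the first inequality in (12) below appear in the study of fixed-time stabilization in [10].

*Proof.* By the hypotheses and compactness of the unit sphere, there is $\beta\in(0,1)$ such that, for all $x$,

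$$
\max_p\operatorname{dist}(F_px,\operatorname{Im}G_p)\ge\beta\|x\|,\qquad \max_{0\le h<d}|wF_2^hx|\ge\beta\|x\|. \tag{12}
$$

Let $b:=\max_p\|F_p\|>1$. Choose $\eta\in(0,1)$ with $db^d\eta\le\beta^2/2$ and $\eta<(|a|-1)\beta^2/2$.

Put $s_i:=(\eta/(b+1))^iR$ for $0\le i\le|\mathcal P|N$. The intervals $(\eta s_i,(b+1)s_i)$ are disjoint. For some $s=s_i$, the corresponding interval therefore contains none of the numbers $\|G_pu\|$ with $p\in\mathcal P$ and $u\in U_p$. It suffices to prove $r\ge s$, since we may then take $c_1=(\eta/(b+1))^{|\mathcal P|}$.

Start with $\|x_0\|=s$. Whenever $\|x_k\|\ge s$, choose $\sigma_k$ by the first inequality in (12). Then $\|x_{k+1}\|\ge\beta s$ for every input. Choose $h<d$ with $|wF_2^hx_{k+1}|\ge\beta^2s$. From index $k+1$, use mode 2 for $h$ steps and mode 1 afterwards. Restart the procedure at the first index $k'>k$ with $\|x_{k'}\|\ge s$.

Suppose that there is no such $k'$. Then for all $l>k$,

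$$
\|G_{\sigma_l}u_l\|=\|x_{l+1}-F_{\sigma_l}x_l\|<(b+1)s,
$$

and so $\|G_{\sigma_l}u_l\|\le\eta s$. It follows that

$$
|z_{k+1+h}|\ge\beta^2s-db^d\eta s\ge\beta^2s/2 .
$$

From then on $|z_{l+1}|\ge|a||z_l|-\eta s$, so $|z_l|\to\infty$ by the choice of $\eta$. This is a contradiction. Hence $\|x_k\|\ge s$ infinitely often, and $r\ge s$. ∎

### B. Lyapunov functions

The second obstruction does not depend on the switching condition. The ratio below is the one found by Elia and Mitter [2] for quadratic functions and a single unstable eigenvalue. It persists for every continuous function that decreases between samples.

**Proposition 5.2.** *Let Assumption 2.1 hold, and consider an $N$-level controller with $\sigma\equiv1$. Let $V:\mathbb R^d\to\mathbb R$ be continuous and radially unbounded. Let $0<r<R$, and let $b_0,b_1$ satisfy*

$$
\{V\le b_0\}\subset\mathcal B(r),\qquad \mathcal B(R)\subset\{V\le b_1\}.
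$$

*Suppose that $V(x(t))<V(x(0))$ for $0<t\le T_s$ whenever $b_0<V(x(0))\le b_1$. Then*

$$
r\ge\Big(\frac{|a|-1}{|a|+1}\Big)^NR .
$$

*Proof.* Fix $s\in(r,R]$, and let $x(0)$ minimize $V$ on $\{x:|wx|\ge s\}$. This set meets $\mathcal B(R)$ and misses $\mathcal B(r)$, so $b_0<V(x(0))\le b_1$. By minimality, $|wx(t)|<s$ for $0<t\le T_s$. Continuity then gives $|z_0|=s$.

Since $|az_0+wG_1u_0|=|z_1|<s$, we obtain

$$
\frac{|wG_1u_0|}{|a|+1}<s<\frac{|wG_1u_0|}{|a|-1}.
$$

There are at most $N$ possible values of $u_0$. Thus $(r,R]$ is covered by at most $N$ intervals, each with endpoint ratio $(|a|+1)/(|a|-1)$. Taking logarithms proves the claim. ∎

**Remark 5.3.** **(1)** Assumption 2.4 of [1] implies the hypothesis of Proposition 5.2 with $V(x)=x^\top Px$. The proposition also applies to polynomial functions, and to the mode-1 member of a family of multiple Lyapunov functions, as long as this decrease is required.

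**(2)** For fast sampling, the method of [1] does reach the order $N$. Suppose that $P>0$ and $(A_p+B_pK_p)^\top P+P(A_p+B_pK_p)\le-2I$ for all $p$. Take $Q=0$ on $\mathcal B(r_0)$ and $\|Q(x)-x\|\le\delta\|x\|$ on the rest of the initial ellipsoid. For fixed $\delta$, one finite net per dyadic shell gives $O(1+\log(R/r_0))$ cells.

On a sampling interval, either $\|Q(x_k)-x(t)\|=O(\delta+T_s)\|x(t)\|$ or $\|x(t)\|=O(r_0)$, uniformly for small $\delta$ and $T_s$. For such $\delta$ and $T_s$, Assumption 2.4 of [1] holds with $r=O(r_0)$, and the growth and decay rates of $V$ are independent of $R/r_0$. Theorem 3.8 of [1] then gives the ultimate bound $e^{-\Omega(N)}R$ for fixed $f>0$, small fixed $L$ and large $N$.

## 6. Numerical Example

The example in Section 5 of [1] has $T_s=0.025$ and

$$
A_1=\frac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad
B_1=\frac16\begin{bmatrix}-4\\3\end{bmatrix},\quad
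A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad
B_2=\begin{bmatrix}1\\-1\end{bmatrix}.
$$

The eigenvalues of $A_1$ are $\lambda=2/3$ and $-1/6$, and $w=[1\ \ {-1}]/\sqrt2$. The eigenvalues of $A_2$ are $(3\pm i\sqrt{19})/2$. Both modes are hyperbolic, and $\Lambda_n$ is bounded.

Neither $A_2$ nor $F_2$ has a real eigenvalue. Every nonzero real row therefore forms an observable pair with either matrix. This applies to $w$ and to $\sqrt2\,w(A_2-A_1)=[-2/3\ \ {-19/3}]$. Likewise, $(F_2,G_2)$ is controllable because $G_2\ne0$. The pair $(F_1,G_1)$ is stabilizable because $wB_1\ne0$.

To verify (11), note that the lines spanned by $B_1$ and $B_2$ meet at the angle $\arcsin(1/\sqrt{50})>0.14$. Moreover,

$$
\big\|T_s^{-1}F_p^{-1}G_p-B_p\big\|=\Big\|\frac1{T_s}\int_0^{T_s}(e^{-A_pt}-I)B_p\,dt\Big\|\le\frac{e^{\|A_p\|T_s}-1}{2}\,\|B_p\| .
$$

Since $\|A_1\|\le\sqrt{18}/6$ and $\|A_2\|\le\sqrt{31}$, the last fraction is below $0.01$ for $p=1$ and below $0.08$ for $p=2$. Replacing $B_p$ by $F_p^{-1}G_p$ thus turns the two lines by less than $0.1$ in total. They remain distinct, and (11) holds.

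Finally, the gains printed in [1], $K_1=[1.38\ \ {-1.86}]$ and $K_2=[-2.80\ \ 3.77]$, form a matrix with determinant $-0.0054\ne0$. By Remark 2.4, the controller of Theorem 4.1 can be written as $u_k=K_{\sigma_k}Q(x_k)$ with these gains. Only the quantizer has to change.

For this plant we obtain the following.

| Requirement | Smallest ratio $r/R$ with $N$ levels |
|---|---|
| Dwell time $nT_s$, all $n$ and $N$ | at least $c_2^{N+1}16^{-nN}$ for some $c_2>0$ |
| Dwell time $nT_s$, large $n$ and $N$ | at most $e^{-c'nN}$ |
| Any mismatch condition (10) | at least $c_1^N$ |
| Any Lyapunov certificate as in Proposition 5.2 | at least $\tanh^N(1/120)>121^{-N}$ |

We have not estimated $n_0$ and $N_0$, and we claim no numerical improvement at the particular value $n=76$ used in [1].

## 7. Concluding Remarks

For generic plants with an unstable mode, and for large $n$ and $N$, we have shown that the best ultimate bound with $N$ levels and dwell time $nT_s$ is $e^{-\Theta(nN)}R$. Controller memory does not improve this order. A continuous Lyapunov function that decreases between samples loses the factor $n$. For the plants of Theorem 5.1, so does any condition on the total mismatch time.

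The constants in our upper and lower exponents do not match. The quantizer of Section 4 also relies on an exact model, and its cells may be disconnected. We do not know whether convex cells can attain the order $nN$, or whether the law $K_\sigma Q(x)$ attains it when the stacked gains do not have full row rank.

## Appendix: Proof of Lemma 4.2

There are finitely many modes, so we treat one mode and drop the index $p$. Choose $K$ such that $F+GK$ is Schur stable. Choose a norm $|\cdot|_*\le\|\cdot\|$ in which $F+GK$ has induced norm $\vartheta<1$. Its unit ball $\mathcal X$ contains $\mathcal B(1)$.

By compactness, there is a finite input set $Z\ni0$ such that each $x\in\mathcal X$ has an $\omega\in Z$ with $|G(\omega-Kx)|_*\le1-\vartheta$. Then $Fx+G\omega\in\mathcal X$. Every state in $\mathcal X$ can thus be kept in $\mathcal X$ by inputs from $Z$.

Let $\Pi$ be the spectral projection of $F$ for the eigenvalues outside the unit circle. Since $F$ has no eigenvalue on that circle, there are $C_0,\gamma>0$ with

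$$
\|F^{-k}\Pi x\|\le C_0e^{-\gamma k},\qquad \|F^k(I-\Pi)x\|\le C_0e^{-\gamma k}\qquad(x\in\mathcal X,\ k\ge0).
$$

Put $\delta:=C_0e^{-\gamma\ell}$ and $Y:=Z+\delta Z$. This set contains $0$, has at most $|Z|^2$ elements, and is bounded independently of $\ell$.

Given $x\in\mathcal B(1)$, let $(\xi_k)$ be a trajectory in $\mathcal X$ from $x$ with inputs $\omega_k\in Z$. The point $\xi'_0:=F^{-\ell}\Pi\xi_\ell/\delta$ lies in $\mathcal B(1)$. Let $(\xi'_k)$ be a trajectory in $\mathcal X$ from $\xi_0'$ with inputs $\omega'_k\in Z$.

Starting from $x$, apply $\omega_k+\delta\omega'_k$ for $k<\ell$ and $\delta\omega'_k$ for $\ell\le k<2\ell$. These inputs belong to $Y$. By linearity,

$$
x_k=\begin{cases}\xi_k-F^{k-\ell}\Pi\xi_\ell+\delta\xi'_k,&0\le k\le\ell,\\[2pt] F^{k-\ell}(I-\Pi)\xi_\ell+\delta\xi'_k,&\ell\le k\le2\ell.\end{cases}
$$

All these states are bounded independently of $\ell$ and $x$, and

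$$
\|x_{2\ell}\|\le\Big(1+\max_{y\in\mathcal X}\|y\|\Big)C_0e^{-\gamma\ell}.
$$

The lemma follows for a sufficiently large $C$. ∎

## References

[1] M. Wakaiki and Y. Yamamoto, "Stability analysis of sampled-data switched systems with quantization," arXiv:1509.00540, 2015.

[2] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[3] F. Bullo and D. Liberzon, "Quantized control via locational optimization," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[4] F. Fagnani and S. Zampieri, "A symbolic approach to performance analysis of quantized feedback systems: the scalar case," *SIAM J. Control Optim.*, vol. 44, 2005.

[5] J.-C. Delvenne, "An optimal quantized feedback strategy for scalar linear systems," *IEEE Trans. Automat. Control*, vol. 51, pp. 298–303, 2006.

[6] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, 2014.

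[7] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715, 2020.

[8] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[9] T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, "Using chaos to direct trajectories to targets," *Phys. Rev. Lett.*, vol. 65, 1990.

[10] F. Picchiotti, T. Alves Lima, and A. Girard, "Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems," arXiv:2604.26455, 2026.
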